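\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsfonts,amsmath,amssymb,hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\D}{{\cal D}}
\newcommand{\C}{{\cal C}_{nl}}
\newcommand{\cL}{{\cal L}}
\newcommand{\st}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}{\par\smallskip\noindent{\it Proof.} }

\begin{document}

\title{Universality of quantum boxes and hardness of the nonlocal capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nonlocal capacity of Montina and Wolf is the rate of one-way communication
needed to simulate a nonsignaling box. It determines the single-shot cost up to a
logarithmic term, and it is computed by a convex program of exponential size. We
show that both limitations persist for quantum boxes, even those made of Pauli
measurements and shared randomness. First, we convert every finite two-party task,
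signaling or not, into a sequence of quantum boxes, with growing alphabets and
entanglement, whose single-shot communication costs converge to those of the task.
For one-way tasks, the capacity converges too. It follows that the optimal
coefficient of the logarithmic term for quantum boxes is one, and that no such
bound survives if the parties interact. Second, for every $\epsilon>0$, it is
NP-hard to distinguish a local box from a quantum box whose capacity is at least a
fraction $1-\epsilon$ of the length of the sender's input.
\end{abstract}

\maketitle

\section{Introduction}

The strength of a nonlocal correlation can be measured by the classical
communication that two parties need in order to reproduce it. Montina and
Wolf~\cite{mw} considered the simulation of many instances in parallel, with
messages from Alice to Bob, and called the optimal rate the {\it nonlocal
capacity}. They identified it with the value $\D$ of a convex program, whose size
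is exponential in the number of Bob's measurements. They also proved that it equals
the single-shot cost up to a term of order $\log\D$, and they asked whether the
small support of the optimal distribution can be found efficiently. Their theory
covers all nonsignaling boxes. Quantum boxes are far more special, and one could
hope for sharper bounds or faster algorithms in their case. For instance, two bits
simulate any quantum correlation with unbiased binary outcomes~\cite{rt}, which is
false for nonsignaling correlations.

Earlier work leaves this possibility open. Lower bounds on the cost of quantum
correlations are known for particular families~\cite{bct,gsv,csb,chen}, and Bell
violations have been derived from communication problems that have a quantum
advantage~\cite{buhrman,laplante}. The logarithmic term is necessary for the
simulation of classical channels~\cite{bg,leg}, but channels are signaling.
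Membership in the local polytope is NP-complete~\cite{avis} (see also
Refs.~\cite{pitowsky,mw2}), but this does not exclude a good approximation of the
capacity.

In this paper, we show that the restriction to quantum boxes does not help. Our
first theorem turns an arbitrary two-party task into a quantum box whose classical
simulation is essentially the same communication problem. The task need not have a
quantum advantage and need not be nonsignaling. Separations from classical
communication complexity thus become statements about Bell experiments. Our second
theorem shows that it is NP-hard to tell whether a quantum box needs no
communication or needs Alice to send almost all of her input. It also answers the
question about the support in the negative, unless P$=$NP.

Both constructions use the Mermin--Peres square~\cite{mermin,peres} as a bit
commitment that binds classical parties but not entangled ones. This idea is due to
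Cr\'epeau, Salvail, Simard and Tapp~\cite{csst}. The second construction combines
it with the zero-knowledge proof of three-colorability~\cite{gmw}, in the spirit of
two-prover zero knowledge~\cite{dfkns} and its nonlocal simulators~\cite{cy}, and
with the amplification method of Zuckerman~\cite{zuckerman}.

\section{Communication cost of general and quantum boxes}

A {\it box} is a conditional probability $P(r,s|a,b)$ on finite sets. Alice has the
input $a\in{\cal A}$ and the outcome $r$, and Bob has $b\in{\cal B}$ and $s$. We do
not assume the nonsignaling conditions, so that a function to be computed by both
parties is also a box. A box is {\it one-way} if the marginal of $r$ does not
depend on $b$. The distance between two boxes is the total variation distance,
maximized over the inputs. A {\it Pauli box} is obtained by sharing ebits and a
random variable, measuring commuting Pauli observables on each side, and processing
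the results locally. The observables may depend on the local input and on the
random variable. Pauli boxes are quantum, hence nonsignaling. Logarithms are in
base two.

In a classical protocol, the parties share a random variable $y$, may use private
randomness, exchange messages with transcript $k$, and produce the outcomes. The
protocol simulates $P$ with error $\delta$ if its box is within distance $\delta$
of $P$. Simulations are exact unless an error is mentioned. We use the following
descriptions of the communication.

A {\it format} is a fixed finite list of speakers and message alphabets. The {\it
interactive cost} $\cL(P)$ is the infimum, over simulations, of the expected number
of bits exchanged on the worst input. Its asymptotic version is
$\cL^{asym}(P)=\lim_n\cL(P^{\otimes n})/n$. For a one-way box, the {\it single-shot
cost} of Ref.~\cite{mw} is
\be
\C(P)=\inf\,\max_{P(a)}H(K|Y),
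\ee
where the infimum is over simulations with one message from Alice to Bob. Making
the private randomness shared does not change the format or increase these costs.

An {\it HV-box} of a one-way box $P$ is a conditional probability
$\rho(r,{\bf s}|a)$, with ${\bf s}=(s_b)_{b\in{\cal B}}$, such that the marginal of
$(r,s_b)$ is $P(r,s|a,b)$ for every $b$. Let
\be
\D(P)=\min_\rho C(a\rightarrow{\bf s}),
\ee
where $C$ is the Shannon capacity and $\rho$ ranges over the HV-boxes. For
nonsignaling boxes, $\D$ is the nonlocal capacity and vanishes exactly on local
boxes~\cite{mw}. Clearly $\D\le\log|{\cal A}|$. Furthermore,
\be\label{oneshot}
\D\le\C\le\D+\log(\D+1)+O(1).
\ee
Ref.~\cite{mw} proves this with a coefficient $2$ in front of the logarithm, using
the channel simulation of Ref.~\cite{hjmr}. The coefficient $1$ follows by using
that of Li and El Gamal~\cite{leg} instead. In both cases, the protocol reproduces
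an optimal HV-box, and Bob obtains the whole sequence $\bf s$.

\section{Simulation of quantum boxes as a universal communication problem}

Consider the array of two-qubit observables
\be
\begin{array}{ccc}
X\otimes I & I\otimes X & X\otimes X\\
I\otimes Z & Z\otimes I & Z\otimes Z\\
-X\otimes Z & \;-Z\otimes X\; & Y\otimes Y
\end{array}
\ee
and write the eigenvalues $1,-1$ as the bits $0,1$. We call the rows {\it lines of
type $0$} and the columns {\it lines of type $1$}. The observables on a line of
type $t$ commute, and their outcomes have parity $t$. A {\it quantum square} is a
pair of ebits, on which either party can measure these observables. A {\it
classical square} is a $3\times3$ array of bits. It has type $t$ if its three lines
of type $t$ all have parity $t$.

\st{Definition 1.} A party {\it reads} a cell of a square by reporting its entry. A
party {\it opens} the square to $t$ at the index $i\in\{1,2,3\}$ by reporting the
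first two entries of the $i$th line of type $t$. The value $t$ is not reported. An
opening and a reading {\it pass as $t$} if the following holds: when the two
reported bits are completed to a triple of parity $t$ and placed on the $i$th line
of type $t$, they do not contradict the reading.

\st{Lemma 1.} Suppose that one party opens a square to $t$ and the other reads a
cell. A quantum square and a uniformly random classical square of type $t$ give the
same distribution. Namely, the opening is uniform in $\{0,1\}^2$. The reading is
the corresponding entry if the cell is on the opened line, and an independent
uniform bit otherwise.
\pf In the classical square, the three lines of type $t$ are independent uniform
triples of parity $t$, which gives the claim. The nine observables are real,
traceless and orthogonal. Thus, in the state $\frac12\sum_{j=1}^4|jj\rangle$, they
have mean zero and satisfy $\langle O\otimes O'\rangle=\delta_{O,O'}$. The product
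of two distinct observables on a line is the third one up to a sign, so these
moments determine the joint distribution. $\square$
\medskip

A quantum square can be opened to either value, whereas a classical square cannot
have both types. We need a robust form of this fact. A {\it block} consists of $N$
squares. A {\it challenge} specifies an index and a cell for each of them, so there
are $27^N$ challenges. The party who opens a block uses the indices of its
challenge, and the party who reads it uses the cells of its own. A block passes as
$t$ if all of its squares do.

\st{Lemma 2.} There is an absolute constant $c>0$ with the following property. Let
$u$ and $v$ be independent uniform challenges. For every function
$g(v)\in\{0,1\}^N$ giving the readings, there is a {\it decoder}
$\tau_g(v)\in\{0,1\}$ such that, for every function $f(u)\in\{0,1\}^{2N}$ giving
the openings,
\be
\Pr[\text{the block passes as }1-\tau_g(v)]\le3\cdot2^{-cN}.
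\ee

The proof is in Appendix~\ref{appA}. The important point is that the decoder
depends only on the strategy of the reader. We fix a choice of $\tau_g$ for each
$g$.

Let $P$ be any box. Adding outcomes of probability zero, we write $z=(r,s)$ as a
string of $\ell$ bits, the $j$th being $z[j]$.

\st{Definition 2.} The Pauli box $Q_N$ associated with $P$ has the inputs $(a,u)$
and $(b,v)$, where $u$ and $v$ are challenges. The parties share
\begin{itemize}
\item a block $(a',j)$ of quantum squares for each $a'\in{\cal A}$ and each
position $j$ of $r$;
\item a block $(b',j)$ for each $b'\in{\cal B}$ and each position $j$ of $s$;
\item independent samples $z_{a'b'}\sim P(\cdot|a',b')$ and independent uniform
keys $\lambda_{b'}\in\{0,1\}^\ell$, for all $a',b'$.
\end{itemize}
Alice reads the blocks $(a,j)$. For every $b'$, she opens each block $(b',j)$ to
$z_{ab'}[j]$ and reports the label $z_{ab'}\oplus\lambda_{b'}$. Bob reads the
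blocks $(b,j)$ and reports the key $\lambda_b$. For every $a'$, he opens each block
$(a',j)$ to $z_{a'b}[j]$.
\medskip

We call the $\ell$ blocks $(a,j)$ and $(b,j)$ {\it active}. An observer who sees
both sides recovers $z_{ab}$ from the key and the $b$th label, and finds that the
active block for position $j$ passes as $z_{ab}[j]$. Neither party's outcome alone
carries any information about $z_{ab}$.

\st{Theorem 1.} For every box $P$ and every $N$, the following holds.
\begin{enumerate}
\item Any protocol that simulates $P$ with error $\delta$ simulates $Q_N$ with
error $\delta$ after a change of the output rules, which use additional shared
randomness. The messages are unchanged.
\item Any protocol that simulates $Q_N$ with error $\delta$ simulates $P$ with
error $\delta+\eta$, after its private randomness is made shared, $u$ and $v$ are
drawn uniformly from shared randomness, and the output rules are changed. We can
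take
\be\label{eta1}
\eta=3\ell\,T\,2^{-cN}
\ee
if there are at most $T$ transcripts for each $y$. We can take
\be\label{eta2}
\eta=3\ell\,2^{-cN/2}+\frac{2h}{cN}
\ee
if $H(K|Y)\le h$ for every $a,b$ and uniform $u,v$.
\end{enumerate}

The idea is as follows. After a classical conversation, both parties can tabulate
the outcome that each possible input would give, and they can commit to these
outcomes honestly. Conversely, a classical party can evaluate its own answers to
all the challenges, and so decode the value to which it is committed.

\pf {\it Part 1.} In Definition~2, condition on the whole array $(z_{a'b'})$. The
key and the $b$th label are uniform subject to having the sum $z_{ab}$. The other
labels are uniform. By Lemma~1, the openings of the inactive blocks are uniform,
and the active blocks have a distribution determined by $z_{ab}$, $u$ and $v$. All
these parts are independent. Thus the outcomes depend on the array only through
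$z_{ab}$, and
\be\label{kernel}
Q_N(\cdot|a,u,b,v)=\sum_zP(z|a,b)\,\Gamma(\cdot|z,a,u,b,v)
\ee
for a stochastic kernel $\Gamma$ that does not depend on $P$.

Now run a protocol whose box is $P'$. Given the inputs, $y$ and $k$, the private
random variables of the two parties are independent. Hence the outcomes are
independent, with distributions of the form $P'(r|a,y,k)$ and $P'(s|b,y,k)$. Define
these arbitrarily for inputs incompatible with $(y,k)$. Both parties know $y$ and
$k$. With fresh shared randomness, they draw independently
\be
r_{a'}\sim P'(\cdot|a',y,k),\qquad s_{b'}\sim P'(\cdot|b',y,k)
\ee
for all $a',b'$, and they set $z_{a'b'}=(r_{a'},s_{b'})$. Then $z_{ab}$ has the
distribution $P'(\cdot|a,b)$.

For a position $j$ of $r$, the bit $z_{a'b'}[j]$ does not depend on $b'$. The
parties fill the block $(a',j)$ with independent uniform classical squares of this
type. They fill the blocks $(b',j)$ in the same way, draw the keys, and answer as
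in Definition~2. Every square is opened to its own type. By Lemma~1, the resulting
box is~(\ref{kernel}) with $P'$ in place of $P$. Its distance from $Q_N$ is
therefore at most that of $P'$ from $P$.

{\it Part 2.} We can assume that the protocol is deterministic given $y$. For fixed
$y$ and $k$, the outcome of each party is a function of its own input. Extend these
functions arbitrarily to all inputs. Bob's readings of the block $(b,j)$ are then a
function $g(v)$ determined by $y,k,b,j$. He sets $\hat z[j]=\tau_g(v)$. Alice
decodes her blocks $(a,j)$ in the same way. The bits $\hat z=(\hat r,\hat s)$ are
the new outcomes.

Fix $a$ and $b$. Let $\tilde z$ be the sum of the key and the $b$th label produced
by the original protocol. Call a run {\it good} if, for each $j$, the active block
for position $j$ passes as $\tilde z[j]$. In $Q_N$, every run is good and $\tilde
z\sim P(\cdot|a,b)$. Let $E$ be the event that the run is good and $\hat z\ne\tilde
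z$. For any set $\cal Z$ of outcomes,
\begin{align}
\Pr[\hat z\in{\cal Z}]&\ge\Pr[\text{good},\,\tilde z\in{\cal Z}]-\Pr[E]\nonumber\\
&\ge P({\cal Z}|a,b)-\delta-\Pr[E].
\end{align}
It remains to show that $\Pr[E]\le\eta$.

Fix also $y$, and let $p_k$ be the probability of the transcript $k$ over $u,v$. If
$E$ occurs with transcript $k$, then the output functions belonging to $k$ make
some active block pass as the opposite of its decoded value. This last event is
defined for all $(u,v)$, and by Lemma~2 it has probability at most $3\ell2^{-cN}$.
Hence
\be\label{sumk}
\Pr[E|y]\le\sum_k\min\{p_k,\,3\ell\,2^{-cN}\},
\ee
which gives Eq.~(\ref{eta1}). At most $2^{cN/2}$ transcripts have
$p_k\ge2^{-cN/2}$, and they contribute at most $3\ell2^{-cN/2}$ to the sum. By
Markov's inequality for $\log(1/p_k)$, the others have total probability at most
$2H(K|Y=y)/(cN)$. Averaging over $y$ gives Eq.~(\ref{eta2}). $\square$
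\medskip

Thus, for protocols with at most $m$ bits, $P$ and $Q_N$ are equivalent up to an
error $\eta$ as soon as the challenges have $O(m+\log(\ell/\eta))$ bits. The
residual error can be removed by compactness, as shown in Appendix~\ref{appB}.

\st{Corollary 1.} Let $P$ be a box.
\begin{enumerate}
\item Given a format, for all sufficiently large $N$, the box $Q_N$ can be
simulated in that format if and only if $P$ can.
\item $\cL(Q_N)\to\cL(P)$ as $N\to\infty$.
\item If $P$ is one-way, then $\C(Q_N)\to\C(P)$ and $\D(Q_N)\to\D(P)$. Otherwise,
$\D(Q_N)\to\infty$.
\end{enumerate}

In particular, any nonstrict inequality between continuous functions of $\D$, $\C$
and $\cL$ that holds for all Pauli boxes holds for all nonsignaling boxes.

\section{Relationship between single-shot and asymptotic costs}

We first show that the upper bound~(\ref{oneshot}) is optimal for quantum boxes up
to the additive constant.

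\st{Corollary 2.} There are Pauli boxes with arbitrarily large nonlocal capacity
and
\be\label{gap}
\C>\D+\log(\D+1)-1.
\ee
\pf By Corollary~1, it suffices to find one-way boxes with these properties. We use
a channel similar to those of Refs.~\cite{bg,leg}. Bob has no input, Alice has no
outcome, and $a,s\in\{0,1\}^m$ with $m\ge3$. Draw $J$ uniformly from
$\{0,\dots,m-1\}$, and let $s$ be uniform among the strings whose longest common
prefix with $a$ has length $J$. The noise $a\oplus s$ is independent of $a$ and has
entropy $\log m+(m-1)/2$. Thus,
\be
\D=\frac{m+1}2-\log m.
\ee
Consider a simulation that is deterministic given $y$, and take $a$ uniform. If a
message $k$ has probability $p$ given $y$, then, conditionally on $(y,k)$, the
string $s$ is fixed and $a$ is uniform on a set of density $p$. Only a fraction
$2^{-j}$ of all strings share their first $j$ bits with $s$. Hence,
$$
\mathbb E[J|y,k]\le\sum_{j\ge1}\min\{1,2^{-j}/p\}\le\log(1/p)+1.
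$$
Averaging gives $H(K|Y)\ge(m-3)/2$, so that $\C-\D\ge\log m-2$. Since $2(\D+1)<m$,
Ineq.~(\ref{gap}) follows. $\square$
\medskip

If the parties are allowed to interact, the asymptotic cost no longer controls the
single-shot cost at all.

\st{Corollary 3.} For every $\epsilon>0$, there is a Pauli box with
$\cL^{asym}\le\epsilon$ and $\cL\ge1/\epsilon$.
\medskip

The proof, in Appendix~\ref{appC}, applies Theorem~1 to a problem of Ganor, Kol and
Raz~\cite{gkr}.

Corollary~1 also shows that the direction and the number of the messages matter.
Let $P$ be the box in which Alice outputs Bob's input bit. Then one bit from Bob to
Alice simulates every $Q_N$, while the nonlocal capacity of $Q_N$ diverges. For
more messages, we have the following.

\st{Corollary 4.} Fix $\nu\ge2$. For every large $n$, there is a Pauli box that can
be simulated with $\nu$ messages of $\lceil\log n\rceil$ bits each, whereas every
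exact simulation with $\nu-1$ messages needs $\Omega(n)$ bits in the worst case.
The implicit constant depends on $\nu$.
\pf The pointer-jumping function on $n$ nodes becomes known to both parties after
$\nu$ messages of $\lceil\log n\rceil$ bits. Deterministic protocols with $\nu-1$
messages need $\Omega(n)$ bits for fixed $\nu$~\cite{nw}. Let $P$ be the box in
which both parties output this function. An exact simulation of $P$ becomes such a
deterministic protocol once the randomness is fixed. Apply Corollary~1 to the two
alternating formats with $\nu-1$ messages of at most $\alpha n$ bits each, for a
small constant $\alpha>0$. $\square$

\section{Computation of the nonlocal capacity as an NP-hard problem}

We now consider algorithms whose input is the full table of probabilities of a box.
Let $M=|{\cal B}|$. If Bob's outcomes are binary, the program of Ref.~\cite{mw}
runs over $2^M$ sequences $\bf s$.

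\st{Theorem 2.} For every $\epsilon\in(0,1)$, there are a constant $\delta>0$ and a
polynomial-time map from 3-SAT formulas $\phi$ to tables of boxes $Q_\phi$ with the
following properties.
\begin{enumerate}
\item $Q_\phi$ is a Pauli box with an explicit realization on $O(\log|{\cal A}|)$
ebits and shared randomness. Bob's outcomes are binary, and $M\le n\,{\rm
polylog}\,n$ if $\phi$ has size $n$.
\item If $\phi$ is satisfiable, then $Q_\phi$ is local.
\item If $\phi$ is unsatisfiable, then every nonsignaling box within distance
$\delta$ of $Q_\phi$ has
\be
\D\ge(1-\epsilon)\log|{\cal A}|.
\ee
\end{enumerate}

In words, the box is a record of a zero-knowledge proof that $\phi$ is satisfiable.
Entangled parties can always produce this record, whereas classical parties need a
satisfying assignment or communication. We use two published results.

(PCP) There are constants $\beta_0>0$ and $\Delta$ and a polynomial-time map from
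formulas of size $n$ to graphs of degree at most $\Delta$, with at most $n\,{\rm
polylog}\,n$ vertices, such that the following holds. If the formula is
satisfiable, the graph is three-colorable. Otherwise, every assignment of three
colors leaves at least a fraction $\beta_0$ of the edges monochromatic. This is
Dinur's PCP theorem of quasilinear size~\cite{dinur}, followed by the standard
linear-size reductions~\cite{py,bot}.

(Extractors) For all constants $\theta,\zeta\in(0,1)$, there are polynomial-time
functions ${\rm Ext}:\{0,1\}^p\times\{1,\dots,N\}\to\{0,1\}^q$, for all large $p$,
with $N=O(p)$ and $q\ge\theta p/2$, such that the following
holds~\cite{zuckerman}. If $a$ is uniform on a set of at least $2^{\theta p}$
strings and $i$ is uniform, then $(i,{\rm Ext}(a,i))$ is within total variation
distance $\zeta$ of uniform.

\pf {\it Construction.} Take the graph given by (PCP), and name the colors
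$01,10,11$. A {\it sheet} consists of two squares for each vertex, one for each bit
of a color. A {\it test} consists of an edge and an index for each of the four
squares at its ends. To perform the test, Alice picks a uniform ordered pair of
distinct colors, reports it, and opens the four squares to its four bits at the
given indices. There are $6\cdot4^4=1536$ possible results. Let $\cal T$ be the set
of tests and put $\beta=\beta_0/81$.

Apply (Extractors) with $\theta=\epsilon/3$ and $\zeta=\beta/4$. Choose
$p=O(\log|{\cal T}|)$, with $p\ge3/\epsilon$, so that the output can be truncated
to $q=\lceil\log|{\cal T}|\rceil$ bits. Compose it with a surjection from
$\{0,1\}^q$ onto $\cal T$, and call the resulting test $t(a,i)$. A subset of $\cal
T$ of density at least $\beta$ has a preimage of density at least $\beta/2$.

In the box $Q_\phi$, the parties share $N$ sheets of quantum squares. Alice has the
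input $a\in\{0,1\}^p$ and performs the test $t(a,i)$ on the $i$th sheet, for every
$i$. Bob's input is one cell of one square of one sheet, and he reads it. By
Lemma~1, Alice's outcome is uniform among $1536^N$ values. Bob's bit equals the
corresponding entry if his cell lies on an opened line, and is uniform and
independent otherwise. Since $N=O(\log n)$, this table can be written in polynomial
time, and $M\le n\,{\rm polylog}\,n$.

To save entanglement, partition the vertices greedily into $\Delta+1$ independent
sets. Within a sheet, let the vertices of each set use the same two physical
quantum squares. Alice still measures each physical square at most once. For each
original square, the parties share an independent uniform $3\times3$ array with
even rows and columns, and they add it to the entries that they report. This
preserves the distribution in Lemma~1. It also makes Bob's bit uniform and
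independent whenever he reads an original square that Alice does not open. The box
is therefore unchanged, and it uses $4(\Delta+1)N=O(p)$ ebits.

{\it Satisfiable case.} Fix a proper coloring. For each sheet, the parties use
shared randomness to permute the three colors uniformly and to draw independent
uniform classical squares whose types are the bits of the permuted colors. Alice
reports the colors of her edge and opens the squares accordingly. These colors are
a uniform pair of distinct colors. By Lemma~1, this local model gives $Q_\phi$.

{\it Unsatisfiable case.} Consider a sheet of arbitrary classical squares. Call a
test {\it answerable} if some result of Alice, with the openings completed
according to her colors, agrees with the sheet on all four lines. We claim that at
least a fraction $\beta$ of the tests are not answerable.

Let $x$ be the parity of the nine bits of a square. The three lines of type $1-x$
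cannot all have parity $1-x$. Thus there is an index at which no opening to $1-x$
agrees with the square. Choose such an index for every square. The parities $x$
assign two bits to each vertex. By (PCP), at least a fraction $\beta_0$ of the
edges have equal assignments at their ends or an end with the assignment $00$. For
such an edge, the test with the chosen indices is not answerable. There are $81$
tests per edge, which proves the claim.

A sequence $\bf s$ of outcomes for all of Bob's inputs is a list of $N$ classical
sheets. Let $F(a,{\bf s})$ be the fraction of the $i$ for which $t(a,i)$ is not
answerable on the $i$th sheet, and let
\be
G_{\bf s}=\{a:F(a,{\bf s})<\beta/4\}.
\ee
Then
\be\label{list}
|G_{\bf s}|<2^{\theta p}.
\ee
Otherwise, the extractor property would make the average of $F$ over $G_{\bf s}$ at
least $\beta/2-\zeta=\beta/4$.

Take any HV-box of a box within distance $\delta$ of $Q_\phi$, and let $a$ be
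uniform. For a given $a$ and a given cell, the probability that Alice's outcome
contradicts the entry of $\bf s$ in that cell is at most $\delta$, since it is zero
for $Q_\phi$. If $t(a,i)$ is not answerable, there is a contradiction in one of the
$36$ cells of its four squares. Hence $\mathbb E F\le36\delta$, and
\be
\Pr[a\notin G_{\bf s}]\le144\,\delta/\beta=\epsilon/3
\ee
for $\delta=\beta\epsilon/432$. Together with Ineq.~(\ref{list}), this gives
\be
H(A|{\bf S})\le1+\theta p+\epsilon p/3\le\epsilon p.
\ee
Thus $I(A;{\bf S})\ge(1-\epsilon)p$ for every HV-box, and
$p=\log|{\cal A}|$. $\square$

\st{Corollary 5.} The following holds for Pauli boxes with binary outcomes on Bob's
side, for every fixed $\epsilon\in(0,1)$.
\begin{enumerate}
\item It is NP-hard to distinguish $\D=0$ from $\D\ge(1-\epsilon)\log|{\cal A}|$.
\item Under the exponential time hypothesis, this cannot be done in time
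$2^{M^{1-\alpha}}$ times a polynomial in the size of the table, for any $\alpha>0$.
\item Unless P$=$NP, no polynomial-time algorithm finds even one sequence $\bf s$
in the support of an optimal HV-box.
\end{enumerate}
\pf The first statement is Theorem~2. The hypothesis implies that formulas of size
$n$ cannot be decided in time $2^{o(n)}$~\cite{ipz}, which gives the second. If
$\phi$ is satisfiable, an optimal HV-box has $\rho({\bf s}|a)$ independent of $a$.
Every $\bf s$ in its support then has $F(a,{\bf s})=0$ for all $a$. If $\phi$ is
unsatisfiable, no $\bf s$ has this property, by Ineq.~(\ref{list}). The property
can be checked in polynomial time. $\square$
\medskip

The loss $\epsilon\log|{\cal A}|$ cannot be replaced by a constant unless P$=$NP.
Indeed, split Alice's inputs into groups of a fixed size $g$. The locality of each
restricted box is decided by a linear program of polynomial size, obtained by
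listing Alice's deterministic strategies. If all these boxes are local, Alice only
needs to name her group, and $\D\le\log\lceil|{\cal A}|/g\rceil$.

\section{Conclusions}

We have shown that the classical simulation of quantum boxes contains every finite
two-party communication problem. As a consequence, the logarithmic gap between the
nonlocal capacity and the single-shot cost is unavoidable for quantum correlations,
and the corresponding gap for interactive protocols is unbounded. We have also
shown that, under the exponential time hypothesis, the exponential cost of the
method of Montina and Wolf is essentially necessary, even for a very rough
estimate.

Our boxes have large outcome alphabets. Some restriction of this kind is needed for
universality, in view of Ref.~\cite{rt}. The box $Q_N$ also uses up to
$2N\ell\max\{|{\cal A}|,|{\cal B}|\}$ ebits, and we do not know how far this number
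can be reduced. Our results say nothing about systems of a fixed dimension.

\appendix

\section{Proof of Lemma 2}
\label{appA}

In the magic square game, one player receives a uniform row index and returns an
even triple. The other receives an independent uniform column index and returns an
odd triple. They win if the triples agree at the intersection. The classical value
is $8/9$. By Raz's parallel repetition theorem~\cite{raz}, there is an $\omega<1$
such that classical players win $m$ independent instances with probability at most
$\omega^m$, for every $m$. Define $c$ and $\gamma$ by
\be
2^{-3c}=1-\frac{1-\omega}9,\qquad\gamma=2^{-cN}.
\ee

Fix $g$. Let $h^t_f(v)$ be the probability over $u$ that $f(u)$ and $g(v)$ pass as
$t$. We first show that, for any $f$ and $f'$,
\be\label{orth}
\mathbb E_v\big[h^0_f(v)\,h^1_{f'}(v)\big]\le\gamma^3.
\ee
The left-hand side is the probability, for independent $u,u',v$, that $f(u)$ passes
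as $0$ and $f'(u')$ passes as $1$ against $g(v)$. Let $J$ be the set of squares in
which the cell of $v$ is the intersection of the row of $u$ and the column of $u'$.
Given $u$ and $u'$, each square belongs to $J$ independently with probability
$1/9$. Hence $J$ is independent of $(u,u')$. If both blocks pass, then $f(u)$ and
$f'(u')$ win the magic square game on every square in $J$. For fixed $J$, this is
an event about $(u,u')$ only. Its probability is at most $\omega^{|J|}$, since the
other components of $u$ and $u'$ act as private randomness. Finally, $\mathbb
E\,\omega^{|J|}=\gamma^3$.

We now pass from this pairwise bound to a decoder. (A similar step relates the
binding conditions for commitments in Ref.~\cite{ff}.) Let
$S_f=\{v:h^0_f(v)\ge\gamma\}$. Start with $W=\emptyset$. As long as some $f$ has
$\Pr[S_f\setminus W]>\gamma$, add $S_f$ to $W$. This stops after $m\le1/\gamma$
steps, with functions $f_1,\dots,f_m$. Set $\tau_g=0$ on $W$ and $\tau_g=1$
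elsewhere.

Let $f$ be arbitrary. Outside $W$, we have $h^0_f<\gamma$ except on a set of
probability at most $\gamma$. Thus $\mathbb E[h^0_f1_{W^c}]\le2\gamma$. Moreover,
$1_W\le\gamma^{-1}\sum_ih^0_{f_i}$, so Ineq.~(\ref{orth}) gives $\mathbb
E[h^1_f1_W]\le m\gamma^2\le\gamma$. The sum of these two expectations is the
probability in the lemma. $\square$

\section{Proof of Corollary 1}
\label{appB}

{\it Formats.} If $P$ can be simulated in a format, so can $Q_N$, by Part~1 of
Theorem~1. Suppose that $Q_N$ can be simulated in the format for infinitely many
$N$. By Eq.~(\ref{eta1}), $P$ is a limit of boxes that can be simulated in it.
These boxes form the convex hull of finitely many deterministic boxes, which is
closed.

{\it The costs $\cL$ and $\C$.} Part~1 gives $\cL(Q_N)\le\cL(P)$ and, for one-way
$P$, $\C(Q_N)\le\C(P)$. Take simulations of $Q_N$ whose costs are within $1/N$ of
the optimum. In both cases the cost bounds $H(K|Y)$, so that Eq.~(\ref{eta2})
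applies with $h$ independent of $N$. We obtain protocols for boxes $P_N\to P$.
Their costs are no larger, since averaging over the challenges does not increase
the worst-input expected length, and conditioning on them does not increase the
entropy.

It remains to pass to the limit. In a deterministic interactive protocol, delete
every bit whose value is the same for all inputs compatible with the earlier bits.
On the fixed alphabets of $P$, finitely many protocols remain. Likewise, a
deterministic one-way protocol is, up to relabeling, a partition of $\cal A$ with
output functions, and there are finitely many of these. A protocol with shared
randomness is thus a point of a fixed simplex. Its box and its cost are continuous
functions of that point. A convergent subsequence gives an exact simulation of $P$
with cost at most the lower limit of the costs.

{\it The capacity.} Let $P$ be one-way. Alice can simulate it by sampling an
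optimal HV-box and sending $\bf s$. Apply Part~1 to this protocol, and let $\bf S$
be the sequence of Bob's answers to all inputs $(b,v)$. Together with Alice's
outcome, it defines an HV-box of $Q_N$. It is a function of $\bf s$ and of
independent randomness. By data processing, $\D(Q_N)\le\D(P)$.

Conversely, let $P$ be any box, and consider a subsequence along which $\D(Q_N)$
converges to a finite limit $d$. Implement an optimal HV-box of $Q_N$ with the
protocol behind Ineq.~(\ref{oneshot}), so that Bob obtains its sequence $\bf S$.
The entropy $H(K|Y)$ is bounded along the subsequence. Part~2 gives boxes $P_N\to
P$.

The decoder $\tau_g$ depends only on $g$. Hence the sequence $\hat{\bf s}=(\hat
s_b)_b$ of Bob's decoded outcomes is a function of $\bf S$ and $v$, and $v$ is
independent of $(a,u,{\bf S})$. Alice's decoded outcome $\hat r$ does not depend on
$b$. Thus the distribution of $(\hat r,\hat{\bf s})$ given $a$ is an HV-box of
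$P_N$. For every distribution of $a$,
\be
I(A;\hat{\bf S})\le I(A,U;{\bf S})\le\D(Q_N).
\ee
These HV-boxes lie in a fixed compact set, on which the Shannon capacity is
continuous. A limit point is an HV-box of $P$ with capacity at most $d$. Therefore
$P$ is one-way and $\D(P)\le d$. This proves both assertions about
$\D$. $\square$

\section{Proof of Corollary 3}
\label{appC}

We use the following result of Ref.~\cite{gkr}. For every large $m$, there is a
finite two-party search problem with two properties. First, it has a protocol $\pi$
of bounded length that errs with probability at most $1/4$ on every input and has
external information $I(A,B;K,Y)=O(m)$ under every input distribution. Second,
every protocol with at most $2^m$ bits errs with probability at least $1/2$ on some
input. We let Alice draw and announce any shared randomness of $\pi$, which does
not change the external information.

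Let $P_0$ be the box produced by $\pi$. Truncating an exact simulation of $P_0$
after $2^m$ bits and using Markov's inequality gives $\cL(P_0)\ge2^m/4$. Define a
protocol $\pi'$ in which Alice first announces a private coin. With probability
$\theta=2^{-m/2}$, the parties run $\pi$. Otherwise, both output a new symbol
$\perp$. Let $P$ be the box of $\pi'$. Repeating a simulation of $P$ until Alice
announces that her outcome is not $\perp$ simulates $P_0$. Hence
$\cL(P)+1\ge\theta\,\cL(P_0)$. By Corollary~1,
\be
\cL(Q_N)\ge2^{m/2}/4-2
\ee
for large $N$.

Let $\Pi_{ab}$ be the distribution of the transcript of $\pi'$. The channel
$(a,b)\to k$ has capacity $C=O(m2^{-m/2})$. Its optimal output distribution $\mu$
satisfies $D(\Pi_{ab}\|\mu)\le C$ for all $a,b$, where $D(\cdot\|\cdot)$ is the
relative entropy~\cite{cover}. We now compress $n$ copies round by round, following
Ref.~\cite{hjmr}. Its rejection sampling lemma states that, if both parties know a
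distribution $\sigma'$ and one of them knows $\sigma$, they can use shared
randomness to agree on an exact sample from $\sigma$ with at most
$d+2\log(d+1)+O(1)$ expected bits, where $d=D(\sigma\|\sigma')$.

Pad $\pi'$ so that it has a fixed number of alternating messages. In each round,
let $\sigma$ be the distribution of the $n$ next messages, which the speaker knows.
Let $\sigma'$ be their distribution under $\mu^{\otimes n}$, given the previous
messages. By the chain rule, the expected values of $d$ sum to at most $nC$ over
the rounds, for any inputs. By concavity of the logarithm, the parties obtain $n$
independent transcripts, exactly distributed, with $nC+O(\log n)$ expected bits.
They then apply the output rules of Part~1 of Theorem~1 to each transcript, with
independent randomness. This simulates $Q_N^{\otimes n}$, so that
$\cL^{asym}(Q_N)\le C$ for every $N$. Taking $m$ large completes the
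proof. $\square$

\end{document}
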